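\documentclass{sig-alternate}

\newcommand{\F}{{\sf F}}
\newcommand{\K}{{\sf K}}
\newcommand{\E}{{\sf E}}
\newcommand{\MM}{{\mathcal M}}
\newcommand{\NN}{{\mathcal N}}
\newcommand{\so}{{O\tilde{\ }}}
\newcommand{\nxn}{{n\times n}}
\newcommand{\brk}{\underline{R}}
\newcommand{\rank}{\mathop{\rm rank}\nolimits}
\newcommand{\im}{\mathop{\rm im}\nolimits}
\newcommand{\tr}{\mathop{\rm tr}\nolimits}
\newcommand{\diag}{\mathop{\rm diag}\nolimits}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\begin{document}

\title{Lower Bounds for Black Box Matrix Inversion in Characteristic
Zero, with Few Rounds or Few One-Sided Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
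\numberofauthors{1}
\maketitle

\begin{abstract}
  Eberly, Giesbrecht, Giorgi, Storjohann and Villard showed that the
  inverse of an $n\times n$ black-box matrix $A$ can be computed with
  $O(mn)$ matrix-vector products, made in $O(m)$ rounds, and
  $\so(n^\omega/m^{\omega-2}+mn^2)$ further field operations. Here
  $\omega$ is the exponent of matrix multiplication. Since $n$ products
  reveal all of $A$, query lower bounds cannot tell whether such a
  trade between products and arithmetic is necessary.

  We prove two lower bounds on the arithmetic, for algebraic algorithms
  that invert all non-singular matrices over a field of characteristic
  zero. First, an algorithm that makes at most $mn$ products with $A$
  or $A^T$ in $r$ rounds, where $200mr^2\le n$, needs
  $\Omega(n^\omega/(m^{11}r^{17}))$ further operations. This holds even
  if $n^2/(200r^2)$ arbitrary rational functions of $A$ are supplied
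  free. In particular, inversion with $n^{1+o(1)}$ products in
  $n^{o(1)}$ rounds and $n^{2+o(1)}$ operations is possible if and only
  if $\omega=2$. Second, an algorithm that makes
  $o(n\log n/\log\log n)$ products with $A$ and none with $A^T$, in any
  number of rounds, needs $n^{\omega-o(1)}$ further operations.

  Both bounds apply to Las Vegas algorithms. They do not apply to
  algorithms that read the entries of a sparse matrix, and the case of
  $n^{1+o(1)}$ products in unboundedly many rounds remains open.
\end{abstract}

\section{Introduction}

In \cite{EGGSV07}, Eberly, Giesbrecht, Giorgi, Storjohann and Villard
used efficient block projections to invert a matrix $A\in\F^\nxn$ that
is accessible only through products $v\mapsto Av$ and $v\mapsto A^Tv$.
With blocking factor $n/m$ their algorithm makes $O(mn)$ products and
$\so(n^\omega/m^{\omega-2}+mn^2)$ further operations in $\F$. The
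products fall into $O(m)$ \emph{rounds}: the vectors submitted in a
round depend only on the answers of earlier rounds. When a product
costs $\so(n)$, the best $m$ gives the exponent $3-1/(\omega-1)$.
Wiedemann's method \cite{Wie86} solves one linear system with $O(n)$
products and $O(n^2)$ operations, and the inverse has only $n^2$
entries. So one may hope to obtain the whole inverse at about that
cost, with no dependence on $\omega$.

The usual proof that inversion is as hard as multiplication does not
exclude this. It finds $XY$ in the inverse of
\[
\begin{pmatrix} I&X&0\\0&I&Y\\0&0&I\end{pmatrix},
\]
but a black box for this matrix delivers $XY$ in two rounds, with no
arithmetic at all. A lower bound has to locate a matrix product that
the black box is unable to perform.

In this paper we locate such a product, for algebraic algorithms that
invert every non-singular matrix over a field of characteristic zero.
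We show (Theorem~\ref{thm:rounds}) that an algorithm with at most $mn$
products in $r$ rounds, where $200mr^2\le n$, performs
\[
\Omega\bigl(n^\omega/(m^{11}r^{17})\bigr)
\]
multiplications and divisions. Hence with $n^{1+o(1)}$ products in
$n^{o(1)}$ rounds, the exponent of the arithmetic is no better than
that of reading $A$ and inverting it as a dense matrix. With the
resources used in \cite{EGGSV07}, the saving over $n^\omega$ is at most
a fixed power of $m$. The theorem also grants free advice. As a result
a sequential phase of any length, such as a run of Wiedemann's
algorithm, counts towards neither $m$ nor $r$, provided that it hands
on at most $n^2/(200r^2)$ field elements.

Our second result (Theorem~\ref{thm:adaptive}) has no restriction on
rounds, but allows neither products with $A^T$ nor advice. It shows
that $O(n)$ products, and indeed $o(n\log n/\log\log n)$ products,
leave $n^{\omega-o(1)}$ operations to be done. Table~\ref{tb:bounds}
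collects the bounds.

\begin{table}[h]
\centering
\small
\begin{tabular}{|c|c|c|c|}\hline
 & Products & Rounds & Further operations\\\hline
\cite{EGGSV07} & $O(mn)$ & $O(m)$ &
   $\so(n^\omega/m^{\omega-2}+mn^2)$\\[2pt]
Thm.~\ref{thm:rounds} & $mn$ & $r$ &
   $\Omega(n^\omega/(m^{11}r^{17}))$\\[2pt]
Thm.~\ref{thm:adaptive} & $mn$, no $A^T$ & any &
   $\Omega(n^\omega/(2m+3)^{52m})$\\\hline
\end{tabular}
\caption{Black-box inversion in characteristic zero. The lower bounds
assume $200mr^2\le n$ and $(2m+3)^{4m}\le n$, respectively.}
\label{tb:bounds}
\end{table}

Both proofs linearize the algorithm at a generic input $A$ and then
connect the linearized algorithm to the black box of a different
matrix $B$. We exhibit a linear system whose rank drops by a large
amount at $B=A$. Sections~\ref{sec:forms} and~\ref{sec:drop} show that
any such drop forces a large matrix product into the second derivatives
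of the arithmetic part of the algorithm. The main difficulty is that
the vectors submitted to the box are themselves complicated functions
of $A$. The systems of Sections~\ref{sec:rounds}
and~\ref{sec:adaptive} are built so that these vectors appear only as
unknowns.

The closest earlier work concerns upper bounds. Casacuberta \& Kyng
\cite{CK22} improved the exponent of \cite{EGGSV07} to $2.2131$ by
rectangular matrix multiplication, again with $O(mn)$ products in
$O(m)$ rounds. The rectangular estimates of \cite{ABZ26}, which
followed the bound $\omega\le9/4$ of \cite{Ope26}, bring the exponent
of their algorithm below $2.147$. We use only $\omega<2.4$
\cite{CW90}. Lower bounds on the number of matrix-vector products,
such as those in \cite{CHL21,DEM26}, treat arithmetic as free and so
cannot exceed $n$. The time-space tradeoffs for inversion in
\cite{Abr91,BKW24} become trivial with quadratic memory. We know of no
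published lower bound that relates the arithmetic of black-box
inversion to $\omega$. Among our tools, Lemma~\ref{lem:flag} iterates
an argument of Flanders \cite{Fla62}, the passage from a program to its
second-order terms goes back to Strassen \cite{Str73}, and the local
Smith form is used as in the theory of Jordan chains \cite{GLR82}.

\section{Matrix products inside short \protect\linebreak trilinear forms}
\label{sec:forms}

All fields in this paper have characteristic zero. We write
$\brk(\Phi)$ for the border rank of a trilinear form $\Phi$ over an
algebraic closure, and $\langle a,b,c\rangle$ for the form of
$a\times b$ by $b\times c$ matrix multiplication. We use the following
standard facts \cite[Chapter~15]{BCS97}. Border rank is at most rank,
and does not increase under linear substitutions or degenerations. The
exponent $\omega$ is the same for all fields of characteristic zero.
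Finally, by a theorem of Bini \cite{Bin80},
\begin{equation}
\label{eq:bini}
\brk(\langle a,b,c\rangle)\ge(abc)^{\omega/3}.
\end{equation}

Let $X$ and $Y$ be finite-dimensional vector spaces over a field $\K$.
A trilinear form $\Phi$ on $\K^\nxn\times Y\times X$ has \emph{length}
at most $\kappa$ if
\[
\Phi(E,y,x)=\sum_{j=1}^{\kappa}w_j(y)^TE_j\,v_j(x),
\]
where the $w_j:Y\to\K^n$ and $v_j:X\to\K^n$ are linear and each $E_j$
stands for either $E$ or $E^T$. These are the forms that can be
evaluated with $\kappa$ calls to a black box for $E$. Our goal in this
section is to find a large matrix product in any short form that has a
slice of high rank.

\begin{lemma}
\label{lem:flag}
Let $V:X_0\to\K^{n\times k}$ be linear and let $\tau\ge1$. There are
$a_1,\ldots,a_\tau\in\K^n$ and a subspace $U\subseteq\K^{1\times k}$
with the following property. If
\[
X_i=\{x\in X_{i-1}:a_i^TV(x)=0\},
\]
then $U\subseteq a_i^TV(X_{i-1})$ for $1\le i\le\tau$, and for
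$x\in X_\tau$ all rows of $V(x)$ lie in $U$.
\end{lemma}

\begin{proof}
Choose $a_i$ so that $U_i=a_i^TV(X_{i-1})$ has the largest possible
dimension. We claim that $c^TV(x)\in U_i$ for all $c\in\K^n$ and
$x\in X_i$. Suppose not, and let $x_1,\ldots,x_p\in X_{i-1}$ be sent by
$a_i^TV$ to a basis of $U_i$. The $p+1$ vectors
\[
(a_i+\epsilon c)^TV(x_1),\ \ldots,\ (a_i+\epsilon c)^TV(x_p),\ c^TV(x)
\]
are independent at $\epsilon=0$, and hence for some $\epsilon\ne0$. The
last one equals $(a_i+\epsilon c)^TV(x/\epsilon)$, which contradicts
the choice of $a_i$. The claim gives
$U_1\supseteq\cdots\supseteq U_\tau$, and we take $U=U_\tau$.
\end{proof}

\begin{theorem}
\label{thm:forms}
Suppose that $\Phi$ has length at most $\kappa$, and that the bilinear
form $\Phi(D,\cdot,\cdot)$ has rank at least $d>0$ for some
$D\in\K^\nxn$. Then
\[
\brk(\Phi)\ge\left(\frac{d^2}{3600\,\kappa}\right)^{\omega/3}.
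\]
\end{theorem}

\begin{proof}
If $d\le16\kappa$, this follows from $\brk(\Phi)\ge\max(1,d)$ and
$\omega\le3$. Assume $d>16\kappa$ and put $\gamma=d^2/(900\kappa)$. We
describe a step that either finds the required matrix product or
shortens $\Phi$ by shrinking $X$ and $Y$.

Let the current form have $k\ge1$ terms, and put
$\tau=\lceil\sqrt{\gamma/k}\,\rceil$. Exchanging the roles of $E$ and
$E^T$ if necessary, write
\[
\Phi=\tr\bigl(W(y)^TE\,V(x)\bigr)
    +\tr\bigl(\widetilde W(y)^TE^T\widetilde V(x)\bigr),
\]
where $\widetilde W$ and $\widetilde V$ have at most $k/2$ columns.
Apply Lemma~\ref{lem:flag} to $W$ on $Y_0=Y$, obtaining vectors $b_i$
and subspaces $Y_i$ and $U'$. Let
\[
X_0=\{x\in X: b_i^T\widetilde V(x)=0\ \text{for}\ 1\le i\le\tau\},
\]
and apply the lemma to $V$ on $X_0$, obtaining $a_j$, $X_j$ and $U$.
The codimensions of $X_\tau$ in $X$ and of $Y_\tau$ in $Y$ add up to at
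most
\begin{equation}
\label{eq:loss}
2\tau k\le2\sqrt{\gamma k}+2k.
\end{equation}
Let $\rho$ be the rank of the dot product on $U'\times U$. Choose
$q_1,\ldots,q_\rho\in U'$ and $p_1,\ldots,p_\rho\in U$ with
$q_l\cdot p_{l'}=\delta_{ll'}$.

Suppose first that $\rho\ge k/4$. There are $y_{il}\in Y_{i-1}$ with
$b_i^TW(y_{il})=q_l$, and $x_{jl}\in X_{j-1}$ with
$a_j^TV(x_{jl})=p_l$. The second trace vanishes when $E=b_{i'}a_{j'}^T$
and $x\in X_0$, so
\[
\Phi(b_{i'}a_{j'}^T,y_{il},x_{jl'})
 =b_{i'}^TW(y_{il})\cdot a_{j'}^TV(x_{jl'}).
\]
This is zero if $i'<i$ or $j'<j$, and is $\delta_{ll'}$ if
$(i',j')=(i,j)$. Scale the three arguments by $\epsilon^{i'+j'}$,
$\epsilon^{-i}$ and $\epsilon^{-j}$. At $\epsilon=0$ only the terms
with $(i',j')=(i,j)$ remain, so $\Phi$ degenerates to a matrix product
with dimensions $\tau,\tau,\rho$. Since $\tau^2\rho\ge\gamma/4$, the
theorem follows from \eqref{eq:bini}.

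Suppose next that $\rho<k/4$. For $w\in U'$ and $v\in U$ we have
$w\cdot v=\sum_l(w\cdot p_l)(q_l\cdot v)$. On $Y_\tau\times X_\tau$ the
first trace is therefore
\[
\sum_{l=1}^{\rho}\bigl(W(y)p_l^T\bigr)^TE\,\bigl(V(x)q_l^T\bigr).
\]
The restriction of $\Phi$ to these subspaces thus has at most $3k/4$
terms, and we repeat the step with it.

If the first case never occurs, we reach the zero form. By
\eqref{eq:loss}, the total codimension is then at most
\[
\sum_{i\ge0}\left(2\sqrt{\gamma\kappa}\,(3/4)^{i/2}
  +2\kappa\,(3/4)^i\right)\le15\sqrt{\gamma\kappa}+8\kappa<d.
\]
This is impossible, because $\Phi(D,\cdot,\cdot)$ has rank at least
$d$.
\end{proof}

\section{From a drop in rank to a \protect\linebreak matrix product}
\label{sec:drop}

From now on $A$ and $D$ are $n\times n$ matrices of independent
indeterminates over $\F$, and $\K=\F(A,D)$. For $E\in\K^\nxn$ let
\[
\partial_E=\sum_{i,j}E_{ij}\,\partial/\partial A_{ij}.
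\]
This derivation of $\K$ acts coefficientwise on polynomials in a
further indeterminate $t$, so that $\partial_E(A+tD)=E$.

We say that a matrix $Z$ over $\K[t]$ has \emph{type} $(\theta,\kappa)$
if $\partial_EZ=\Theta(E)+\Phi(E)$ for all $E$, where
\[
\Theta(E)=\sum_{i=1}^{\theta}f_i(E)\,a_ib_i^T,\qquad
\Phi(E)=\sum_{j=1}^{\kappa}W_j^TE_jV_j,
\]
and where moreover
\[
\Phi(D)=dZ/dt.
\]
Here the $f_i$ are linear forms over $\K$, the $a_i$ and $b_i$ are
vectors over $\K[t]$, the $W_j$ and $V_j$ are matrices over $\K[t]$
with $n$ rows, and each $E_j$ is $E$ or $E^T$. In our applications
$\Theta$ comes from the arithmetic of an algorithm and $\Phi$ from its
black box.

\begin{theorem}
\label{thm:drop}
Let $Z$ have type $(\theta,\kappa)$, and let all its minors have degree
at most $\Delta$. Suppose that
\[
\rank_{\K(t)}Z-\rank_\K Z(0)\ge d>0,
\]
and put $\lambda=2\Delta/d$. Then
\[
\theta\ge\frac1\lambda
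 \left(\frac{d^2}{14400\,\lambda^3\kappa}\right)^{\omega/3}.
\]
\end{theorem}

\begin{proof}
Consider the Smith form of $Z$ over $\K[[t]]$, whose non-zero entries
are powers of $t$. At least $d$ of the exponents are positive. Their
sum is the order at $t=0$ of a non-zero minor, and so is at most
$\Delta$. Thus at most $d/2$ exponents exceed $\lambda$, and some
integer $\ell$ with $1\le\ell\le\lambda$ occurs at least $d/(2\lambda)$
times.

Let $X$ and $Y$ be the right and left kernels of $Z$ over
$\K[t]/(t^\ell)$, regarded as vector spaces over $\K$. Let
$\Psi(E,y,x)$ be the coefficient of $t^{\ell-1}$ in $y^T\Phi(E)x$. This
coefficient in a product $(W_jy)^TE_j(V_jx)$ is a sum of $\ell$ terms,
so $\Psi$ has length at most $\ell\kappa$.

Apply $\partial_E$ to $Zx\equiv0$ and multiply on the left by $y^T$.
This gives
\[
y^T(\partial_EZ)\,x\equiv0\bmod t^\ell .
\]
Hence $\Psi$ is also the coefficient of $t^{\ell-1}$ in
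$-\sum_if_i(E)(y^Ta_i)(b_i^Tx)$. It follows that $\Psi$ has tensor rank
at most $\ell\theta$.

Finally, let $y_i^T$ and $x_j$ be the rows and columns of the Smith
multipliers that belong to the exponent $\ell$. Then
\[
y_i^TZx_j=\delta_{ij}t^\ell,\qquad
y_i^TZ\equiv0,\quad Zx_j\equiv0\bmod t^\ell .
\]
Differentiating the first equation in $t$ and using the other two, we
obtain
\[
y_i^T\,(dZ/dt)\,x_j\equiv\ell\,\delta_{ij}t^{\ell-1}\bmod t^\ell .
\]
So $\Psi(D,y_i,x_j)=\ell\,\delta_{ij}$. As $\ell\ne0$ in $\K$, the form
$\Psi(D,\cdot,\cdot)$ has rank at least $d/(2\lambda)$. Now apply
Theorem~\ref{thm:forms} to $\Psi$.
\end{proof}

We will always obtain the drop in the following way. Let
$Z=[\,Z_1\ \ Z_2\,]$, where $Z_2$ is a matrix over $\F$ with $\nu$
independent columns and $\im Z_2\subseteq\im Z_1(0)$. Let $e$ be the
dimension of $\im Z_1\cap\im Z_2$ over $\K(t)$. Then
$\rank Z=\rank Z_1+\nu-e$, whereas
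$\rank Z(0)=\rank Z_1(0)\le\rank Z_1$. Therefore
\begin{equation}
\label{eq:drop}
\rank Z-\rank Z(0)\ge\nu-e .
\end{equation}

\section{Linearization of a black-box \protect\linebreak program}
\label{sec:lin}

A \emph{black-box program} is a straight-line program over $\F$, with
divisions, that may also make calls. In call $j$, for $1\le j\le N$, it
submits a vector $v_j$ of $n$ previously computed values and receives
$w_j=A_jv_j$. Here, for any matrix $B$, the symbol $B_j$ denotes $B$ or
$B^T$ according to the kind of the $j$th call. The program may also
start with \emph{advice} $\alpha\in\F(A)^S$, which is an arbitrary list
of $S$ rational functions.

The program has $r$ rounds if its calls are divided into $r$ groups so
that each $v_j$ is computed from constants, the advice, and the answers
in earlier groups. We let $T$ be the number of its multiplications and
divisions. Additions and multiplications by elements of $\F$ are free.
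The program \emph{inverts} if, on the matrix $A$ of indeterminates, it
never divides by zero and returns $A^{-1}$. Branching and randomization
are treated in Section~\ref{sec:appl}.

Fix a program that inverts. We associate a polynomial matrix $H(B)$
with it in three steps.

\begin{description}
\item[1. Removing the black box.]\ \\
  Replace the answers and the advice by $nN+S$ new variables. What
  remains is an ordinary straight-line program that computes the
  submitted vectors and the output. It can be executed at the point
  \[
  p=(w_1,\ldots,w_N,\alpha)\in\F(A)^{nN+S}.
  \]

\item[2. Differentiating.]\ \\
  Let $J$ be the Jacobian of $(v_1,\ldots,v_N)$ at $p$, and let $J_0$ be
  that of the output. Both have entries in $\F(A)$. We regard the
  values of the linear map $J_0$ as $n\times n$ matrices.

\item[3. Attaching another black box.]\ \\
  For an $n\times n$ matrix $B$, let $\Gamma(B)$ be
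  $\diag(B_1,\ldots,B_N)$ with $S$ zero rows appended. Define
  \[
  P(B)=(I-\Gamma(B)J)^{-1},\qquad H(B)=J_0P(B).
  \]
  The matrix $\Gamma(B)J$ is strictly block triangular, with one block
  for the advice and one for each round. So $P(B)$ and $H(B)$ are
  polynomials in $B$ of degree at most $r$, with coefficients in
  $\F(A)$.
\end{description}

Let $M\in\K^\nxn$. Applying $\partial_M$ to the equations $w_j=A_jv_j$
gives
\[
\partial_Mp=\Gamma(A)J\,\partial_Mp
  +(M_1v_1,\ldots,M_Nv_N,\partial_M\alpha).
\]
Since $J_0\,\partial_Mp=\partial_MA^{-1}$, we obtain
\begin{equation}
\label{eq:chain}
H(A)(M_1v_1,\ldots,M_Nv_N,\partial_M\alpha)=-A^{-1}MA^{-1}.
\end{equation}
This is the only use we make of the correctness of the program. We will
also need the resolvent identity
\begin{equation}
\label{eq:resolvent}
H(B')-H(B)=H(B)\,\Gamma(B'-B)\,JP(B').
\end{equation}

\begin{proposition}
\label{prop:type}
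For $B=A+tD$, the matrix $H(B)$ has type $(2T,N)$.
\end{proposition}

\begin{proof}
Writing $H=H(B)$ and $P=P(B)$, we have
\[
\partial_EH=\bigl[\,I\ \ H\Gamma(B)\,\bigr]
  \begin{bmatrix}\partial_EJ_0\\ \partial_EJ\end{bmatrix}P
  \;+\;H\,\Gamma(E)\,JP .
\]
By Lemma~\ref{lem:hessian} in the Appendix, the first summand has the
form $\Theta(E)$ with $\theta=2T$. The second has the form $\Phi(E)$
with $\kappa=N$. At $E=D$ it equals $dH/dt$, because $J$ and $J_0$ do
not involve $t$.
\end{proof}

Types behave simply under the operations we need. Multiplying on the
right by a matrix over $\F$, or appending columns over $\F$, preserves
the type. Stacking matrices adds their types. If the values of $Z$ are
$n\times n$ matrices, then multiplying these values by $A+tD$ on one
side adds $n$ to $\kappa$. Indeed, the product rule contributes a
multiplication by $E$, which is one term for each column or row.

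Call a matrix $B$ \emph{generic} if its entries are algebraically
independent over $\F(A)$. For example, $A+tD$ is generic. The rank of a
matrix over $\F(A)(B)$ is the same for all generic $B$.

\section{Black-box inversion in few \protect\linebreak rounds}
\label{sec:rounds}

Fix a blocking factor $s\le n/4$ and put $h=\lfloor n/(2s)\rfloor$, so
that $hs\ge n/4$. Let $u\in\F^{n\times s}$ consist of columns
$1,\ldots,s$ of the identity, and let $u'$ consist of columns
$hs+1,\ldots,hs+s$. Put $u^{(j)}=u$ if call $j$ multiplies by $A$, and
$u^{(j)}=u'$ if it multiplies by $A^T$. For vectors $z_j$ of length $s$
and $\eta$ of length $S$, define
\[
G(B)(z_1,\ldots,z_N,\eta)=H(B)(u^{(1)}z_1,\ldots,u^{(N)}z_N,\eta).
\]
The matrix $G(B)$ has $q=sN+S$ columns. Let $\MM(B)$ be the space of
all matrices
\[
B^{-1}u\,C\,u'^TB^{-1}\qquad(C\ \text{of size}\ s\times s).
\]
If $M=uCu'^T$, then $M_jv_j$ lies in the column space of $u^{(j)}$,
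whatever $v_j$ may be. Hence \eqref{eq:chain} shows that
\begin{equation}
\label{eq:contain}
\MM(A)\subseteq\im G(A).
\end{equation}
Because $G(B)$ has low degree, this containment fails badly at other
matrices.

\begin{lemma}
\label{lem:plane}
For generic $B$, the dimension $e$ of the intersection
$\MM(B)\cap\im G(B)$ satisfies $e\le3r^2q/h^2$.
\end{lemma}

\begin{proof}
Let $D_0$, $D_1$ and $D_2$ be matrices of new indeterminates. The $h^2$
matrices
\[
B_{ab}=D_0+aD_1+bD_2,\qquad 1\le a,b\le h,
\]
are each generic. The matrix $G(D_0+t_1D_1+t_2D_2)$ has degree at most
$r$ in $t_1,t_2$. The columns of its coefficients therefore span a
space of dimension at most $\binom{r+2}{2}q\le3r^2q$, which contains
$\im G(B_{ab})$ for all $a$ and $b$. It suffices to show that the sum
of the spaces $\MM(B_{ab})$ is direct, for then $h^2e\le3r^2q$.

We may check this under a specialization that keeps every $B_{ab}$
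invertible. Divide the first $2hs$ coordinates into two groups of $h$
blocks of size $s$. Take $D_0=I$. Let $-D_1$ be the lower block shift
on the first group, and let $-D_2$ be the upper block shift on the
second, both extended by zero. In the rows of the first group and the
columns of the second, $B_{ab}^{-1}uCu'^TB_{ab}^{-1}$ is the block
matrix
\[
\bigl(a^ib^j\,C\bigr)_{0\le i,j<h}.
\]
Directness follows because the Kronecker square of a non-singular
Vandermonde matrix is non-singular.
\end{proof}

Suppose now that $N\le mn$, that $200mr^2\le n$, and that
$S\le n^2/(200r^2)$. Choose $s=\lfloor n/(200mr^2)\rfloor$. Then
$q\le n^2/(100r^2)$, and Lemma~\ref{lem:plane} gives
\[
e\le\frac{3n^2}{100}\cdot\frac{16s^2}{n^2}<\frac{s^2}{2}.
\]
For $B=A+tD$, let $Z$ be the matrix of the linear map
\[
(z,C)\longmapsto B\,\bigl(G(B)z\bigr)\,B+u\,C\,u'^T .
\]
By Proposition~\ref{prop:type} and the remarks after it, $Z$ has type
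$(2T,N+2n)$. By \eqref{eq:contain} and \eqref{eq:drop}, its rank drops
at $t=0$ by at least
\[
d=s^2/2=\Theta\bigl(n^2/(m^2r^4)\bigr).
\]
It has $q$ columns of degree at most $r+2$, and its other columns are
constant. We may therefore take $\Delta=n^2/r$, which gives
$\lambda=\Theta(m^2r^3)$. With $\kappa\le3mn$,
Theorem~\ref{thm:drop} yields
\[
T=\Omega\left(\frac1{m^2r^3}
  \left(\frac{n^3}{m^{11}r^{17}}\right)^{\omega/3}\right).
\]
Since $\omega<2.4$, we have $2+11\omega/3<11$ and $3+17\omega/3<17$.
This proves the following.

\begin{theorem}
\label{thm:rounds}
There is an absolute constant $c>0$ with the following property. Let
$\F$ have characteristic zero, and let $m,r\ge1$ satisfy
$200mr^2\le n$. Suppose that a black-box program inverts $n\times n$
matrices with at most $mn$ products by $A$ or $A^T$, in $r$ rounds, and
with at most $n^2/(200r^2)$ elements of advice. Then
\[
T\ge\frac{c\,n^\omega}{m^{11}r^{17}}.
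\]
\end{theorem}

\section{Black-box inversion with \protect\linebreak arbitrary adaptivity}
\label{sec:adaptive}

We now drop the bound on the number of rounds. We assume instead that
all calls multiply by $A$ and that there is no advice. The argument of
$H(B)$ is then an $n\times N$ matrix. Its degree in $B$ may be as large
as $N$, so Lemma~\ref{lem:plane} is of no use. We use instead that
$H(B)$ has no poles, and that by \eqref{eq:resolvent} it changes by a
matrix of small rank when few rows of $B$ are changed.

Let $N\le mn$ for an integer $m\ge1$, and put
\[
\Lambda=(2m+3)^{4m},\qquad s=\lfloor n/\Lambda\rfloor,\qquad \nu=sn .
\]
We assume that $\Lambda\le n$. Let
$u_1,\ldots,u_\Lambda\in\F^{n\times s}$ be the first $\Lambda$
consecutive blocks of columns of the identity. For an $s\times N$
matrix $z$ put $G_i(B)z=H(B)(u_iz)$. Call an $s\times n$ matrix $C$
\emph{solvable} at $B$ if a single $z$ satisfies
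\begin{equation}
\label{eq:solvable}
G_i(B)z=B^{-1}u_iC\qquad\text{for all}\ 1\le i\le\Lambda .
\end{equation}
Every $C$ is solvable at $A$. To see this, take $M=-u_iCA$ in
\eqref{eq:chain}, which gives the solution $z=-CA[v_1,\ldots,v_N]$.

\begin{lemma}
\label{lem:scales}
For generic $B$, the solvable matrices form a space of dimension at
most $7\nu/8$.
\end{lemma}

\begin{proof}
We work in an algebraic closure $\E$ of $\F(A)(B,t)$, with $t$ a new
indeterminate. Define the \emph{weight} at $B$ of a subspace
$\NN\subseteq\E^{s\times N}$ to be the dimension of
$\sum_{i=1}^{\Lambda}G_i(B)\NN$. Weight is subadditive. Let
$\varphi(x)$ be the largest dimension of a subspace of weight at most
$x$. Any two generic matrices over $\E$ are related by an automorphism
of $\E$ fixing $\F(A)$, so they have the same function $\varphi$.

This function is non-decreasing and lies between $0$ and $m\nu$. Hence
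one of the $4m$ numbers $g=(2m+3)^k$, for $0\le k<4m$, satisfies
\begin{equation}
\label{eq:gap}
\varphi\bigl((2m+3)g\nu/2\bigr)\le\varphi(g\nu/2)+\nu/4 .
\end{equation}
Obtain $B'$ from $B$ by multiplying its first $gs$ rows by $t$. Then
$B'$ is generic as well.

Suppose that the lemma is false. The matrices that are solvable at both
$B$ and $B'$ then form a subspace $\mathcal C\subseteq\E^{s\times n}$
of codimension less than $\nu/4$. Choose linear maps
$\sigma,\sigma':\E^{s\times n}\to\E^{s\times N}$ that send each
solvable matrix to a solution of \eqref{eq:solvable}, at $B$ and at
$B'$ respectively. We can choose $\sigma$ with entries in $\F(A)(B)$,
so that it does not involve $t$.

For $C\in\mathcal C$ and every $i$,
\[
\begin{aligned}
G_i(B')(\sigma-\sigma')C={}&\bigl(G_i(B')-G_i(B)\bigr)\sigma C\\
 &+B^{-1}(B'-B)B'^{-1}u_iC .
\end{aligned}
\]
Only $gs$ rows of $B'-B$ are non-zero. By \eqref{eq:resolvent}, the
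first term lies in a space of dimension at most $gsN\le gm\nu$. The
second lies in a space of dimension $g\nu$. Neither space depends on
$i$ or $C$. Thus $\NN'=(\sigma-\sigma')\mathcal C$ has weight at most
$(m+1)g\nu$ at $B'$.

Let $\NN$ have weight at most $g\nu/2$ at $B'$ and dimension
$\varphi(g\nu/2)$. Then $\NN+\NN'$ has weight at most $(2m+3)g\nu/2$,
and by \eqref{eq:gap} its dimension exceeds that of $\NN$ by at most
$\nu/4$. It follows that
\[
\mathcal C^*=\{C\in\mathcal C:(\sigma-\sigma')C\in\NN\}
\]
has codimension less than $\nu/2$ in $\E^{s\times n}$.

Consider the linear map
\[
\Pi(C_1,\ldots,C_g)=\sum_{i=1}^{g}
  \bigl(B'\,G_i(B')\,\sigma C_i-u_iC_i\bigr),
\]
whose domain has dimension $g\nu$. For $C_i\in\mathcal C^*$ the $i$th
summand equals $B'G_i(B')(\sigma-\sigma')C_i$, and so lies in
$B'G_i(B')\NN$. Thus $\Pi$ sends a subspace of codimension less than
$g\nu/2$ into a space of dimension at most $g\nu/2$. Hence
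$\rank\Pi<g\nu$.

On the other hand, the entries of $\Pi$ are polynomials in $t$ over
$\F(A)(B)$. At $t=0$ the first $gs$ rows of $B'$ vanish, and the first
$gs$ rows of $\Pi(C_1,\ldots,C_g)$ are $-C_1,\ldots,-C_g$. So $\Pi$ has
rank $g\nu$ at $t=0$, a contradiction.
\end{proof}

For $B=A+tD$, let $Z$ be the matrix of the linear map
\[
(z,C)\longmapsto\bigl(B\,G_i(B)z-u_iC\bigr)_{1\le i\le\Lambda}.
\]
It has type $(2\Lambda T,\Lambda(N+n))$. By Lemma~\ref{lem:scales} and
\eqref{eq:drop}, its rank drops at $t=0$ by at least $\nu/8$, which is
at least $d=n^2/(16\Lambda)$.

To bound the minors, write $Z=Z_0+LQ^{-1}U$. Here $Z_0$ and $U$ are
matrices over $\F$, the matrix $Q$ is block diagonal with $\Lambda$
copies of $I-\Gamma(B)J$, and $L$ is block diagonal with $\Lambda$
copies of the map $x\mapsto B\,(J_0x)$. Since $\det Q=1$, each minor of
$Z$ is, up to sign, a minor of
\[
\begin{bmatrix}Q&U\\-L&Z_0\end{bmatrix}.
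\]
Only the first $\Lambda nN$ columns of this matrix involve $t$, and
they have degree at most one. We may therefore take
$\Delta=\Lambda mn^2$, so that $\lambda=32\Lambda^2m$.
Theorem~\ref{thm:drop} gives
\[
\Lambda T=\Omega\left(\frac1{\Lambda^2m}
 \left(\frac{n^3}{\Lambda^9m^4}\right)^{\omega/3}\right).
\]
Using $\omega\le3$ and $m^5\le\Lambda$, we find that
$T=\Omega(n^\omega/\Lambda^{13})$.

\begin{theorem}
\label{thm:adaptive}
There is an absolute constant $c>0$ with the following property. Let
$\F$ have characteristic zero, and let $m\ge1$ be an integer with
$(2m+3)^{4m}\le n$. Suppose that a black-box program inverts
$n\times n$ matrices with at most $mn$ products by $A$, in any number
of rounds, with no products by $A^T$ and no advice. Then
\[
T\ge\frac{c\,n^\omega}{(2m+3)^{52m}}.
\]
\end{theorem}

\section{Applications to black-box \protect\linebreak algorithms over a field}
\label{sec:appl}

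The algorithms of \cite{EGGSV07} branch and make random choices. By an
\emph{algebraic algorithm} we mean one that uses field operations,
black-box products, zero tests and random choices from finite sets.
Suppose that such an algorithm inverts every non-singular matrix in
$\F^\nxn$ in Las Vegas fashion, within given expected numbers of
products, rounds and operations.

By Markov's inequality, each input has a successful run that exceeds
these numbers, and the expected total number of steps, by at most a
constant factor. There are finitely many such runs, and each defines a
black-box program when its tests are deleted. The non-singular matrices
over the infinite field $\F$ are Zariski dense. So one of these
programs returns the inverse on a dense set, and it then inverts in the
sense of Section~\ref{sec:lin}. Theorems~\ref{thm:rounds}
and~\ref{thm:adaptive} therefore apply, with $m$, $r$ and $T$
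multiplied by a constant.

\begin{corollary}
\label{cor:main}
Consider Las Vegas algebraic algorithms that invert every non-singular
$n\times n$ black-box matrix over a field of characteristic zero.
\begin{enumerate}
\item With $n^{1+o(1)}$ products in $n^{o(1)}$ rounds, the optimal
  number of further operations is $n^{\omega+o(1)}$. In particular,
  $n^{2+o(1)}$ operations suffice if and only if $\omega=2$.
\item An algorithm with $n^{\beta-1+o(1)}$ products in
  $n^{\beta-2+o(1)}$ rounds and $n^{\beta+o(1)}$ further operations has
  \[
  \beta\ge2+(\omega-2)/29 .
  \]
\item For fixed $\varepsilon>0$, an algorithm that makes no products by
  $A^T$ and uses $O(n^{\omega-\varepsilon})$ further operations makes
  $\Omega(n\log n/\log\log n)$ products, whatever its number of rounds.
\end{enumerate}
\end{corollary}

\begin{proof}
In (1), the lower bound is Theorem~\ref{thm:rounds}. For the upper
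bound, read $A$ in one round and invert it as a dense matrix. For (2),
put $\mu=\beta-2$. We may assume $\mu<1/3$, so that
Theorem~\ref{thm:rounds} applies with $m=r=n^{\mu+o(1)}$ and gives
$2+\mu\ge\omega-28\mu$. For (3), Theorem~\ref{thm:adaptive} shows that
either $(2m+3)^{4m}>n$ or $(2m+3)^{52m}=\Omega(n^\varepsilon)$. In both
cases $m=\Omega(\log n/\log\log n)$.
\end{proof}

The algorithm of \cite{EGGSV07} has the form described in (2), with
$\beta=3-1/(\omega-1)$, and the method of \cite{CK22} has it too. The
infimum $\beta^*$ of the exponents attainable in this form, in
characteristic zero, thus satisfies
\[
\frac{\omega-2}{29}\le\beta^*-2\le\frac{\omega-2}{\omega-1}.
\]
So the excess over $2$ in \cite{EGGSV07} is optimal for this class up
to a constant factor. We do not expect the constant $29$ to be sharp.

\subsection*{Null spaces and Schur complements}

A product with either of the matrices
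\[
\begin{pmatrix}A&I\\0&0\end{pmatrix},\qquad
\begin{pmatrix}A&I\\I&0\end{pmatrix}
\]
costs one product with $A$, and likewise for the transposes. The null
space basis of the first matrix whose bottom block is $-I$ has top
block $A^{-1}$. The Schur complement of $A$ in the second is $-A^{-1}$.
The lower bounds of Corollary~\ref{cor:main} therefore hold also for
null space bases in this normalized form, and for Schur complements.
They say nothing about an arbitrary basis of the null space, or about
certifying the rank.

\begin{remark}
Our bounds concern algorithms that are correct for all non-singular
matrices and see the input only through the black box. They constrain
any algebraic algorithm that works over every field, since it can be
run over $\mathbb Q$. They do not constrain methods special to finite
fields, or methods that read the entries of a sparse matrix. The main
case left open is that of $n^{1+o(1)}$ products with no bound on the
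rounds. If products by $A^T$ are allowed, it is open even for $O(n)$
products.
\end{remark}

\appendix
\section{Second derivatives of a \protect\linebreak straight-line program}

In this appendix we prove the fact about Jacobians used in
Proposition~\ref{prop:type}.\begin{lemma}
\label{lem:hessian}
Let a straight-line program over $\F$ have $T$ non-scalar
multiplications and divisions. Suppose that it can be executed at a
point $p$ with coordinates in $\F(A)$, and let $\mathcal J$ be the
Jacobian of its outputs at $p$. There are linear forms $f_i$ and
vectors $a_i,b_i$ over $\F(A)$ such that
\[
\partial_E\mathcal J=\sum_{i=1}^{2T}f_i(E)\,a_ib_i^T
\qquad\text{for all}\ E\in\K^\nxn .
\]
\end{lemma}

\begin{proof}
For an intermediate result $g$, write $\nabla g$ and $\nabla^2g$ for
its gradient and Hessian at $p$. Inputs and constants have Hessian
zero, and linear operations act linearly on Hessians. If $g=g'g''$,
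then
\[
\begin{aligned}
\nabla^2g={}&g'(p)\,\nabla^2g''+g''(p)\,\nabla^2g'\\
 &+\nabla g'\,(\nabla g'')^T+\nabla g''\,(\nabla g')^T .
\end{aligned}
\]
For a division $g'=g/g''$, the same equation can be solved for
$\nabla^2g'$, because $g''(p)\ne0$. By induction, all Hessians lie in
the span of $2T$ matrices $c_ib_i^T$ of rank at most one.

Write the Hessian of the $l$th output $g_l$ as
$\sum_ia_{il}\,c_ib_i^T$. By the chain rule, row $l$ of
$\partial_E\mathcal J$ is $(\partial_Ep)^T\nabla^2g_l$. The lemma
follows with $f_i(E)=c_i^T\partial_Ep$ and $a_i=(a_{il})_l$.
\end{proof}

\end{document}
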